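\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\tr}{tr}

\title{Linear error bounds for approximate Karush--Kuhn--Tucker points in tame multiobjective optimization\\ without constraint qualifications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tuyen, Yao and Wen (Optim Lett 13:163--174, 2019) showed that every local weak efficient solution of a locally Lipschitz multiobjective problem is a limit of points that almost satisfy the Karush--Kuhn--Tucker (KKT) system. We determine how accurate such points are when the data are semialgebraic or, more generally, definable in a polynomially bounded o-minimal structure. For all weights outside a nowhere dense set, the limits have finitely many objective vectors, and the distance to these vectors is bounded \emph{linearly} by the complementary KKT residual. After a generic linear perturbation of the objectives alone, the same holds in the decision space. No constraint qualification is assumed, and Lagrange multipliers need not exist. As consequences, for generic objectives, central paths converge at a rate proportional to the barrier parameter, and semidefinite programs of any singularity degree have a linear error bound. The main theorem fails in every o-minimal structure that is not polynomially bounded.
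\end{abstract}

\section{Introduction}

A local minimizer of a constrained problem may have no Lagrange multipliers, but it is always a limit of points that almost have them. Andreani, Mart\'inez and Svaiter \cite{AMS} expressed this by the complementary approximate Karush--Kuhn--Tucker (CAKKT) condition. Along some sequence, the gradient of the Lagrangian tends to zero, and so does the product of each constraint with its multiplier. Approximate KKT (AKKT) conditions were carried over to smooth multiobjective problems by Giorgi, Jim\'enez and Novo \cite{GJN}, and to locally Lipschitz ones by Tuyen, Yao and Wen \cite{TYW}, with a view to computing approximate efficient solutions. The underlying residuals serve as stopping tests and have been proposed as measures of proximity to a solution \cite{DDTA,EW}. For nonconvex problems, however, such conditions are usually judged by the constraint qualifications under which they imply the KKT conditions \cite{AMRS}. This says nothing about problems without multipliers.

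\medskip
The known quantitative results have a similar limitation. Linear error bounds for KKT systems hold near a KKT pair satisfying a second-order or noncriticality condition \cite{HG,IS}. For degenerate analytic or semidefinite systems one has H\"older bounds, whose exponents can be exponentially small \cite{LP,Sturm}; see \cite{NLL,Pataki} for recent work on the semidefinite case. The convergence rate obtained by Basu and Mohammad-Nezhad \cite{BM} for central paths of polynomial programs is also of H\"older type. Genericity theorems either perturb the constraints, which restores a constraint qualification \cite{SR,DIL,BHP}, or are stated through the normal cone of the feasible set \cite{BDL,DIL}, which the multipliers of a degenerate problem do not describe.

\medskip
This leaves the following question: \emph{If no constraint qualification holds, how accurate is a point whose CAKKT residual is small?} We show that, for tame data, it is typically accurate to the same order as in a regular problem. Let $\Res(x;\lambda)$ be the residual of $x$ for the weight vector $\lambda$, and let $S(\lambda)$ be the set of CAKKT points with this weight. Our main result, Theorem \ref{main}, states that for every $\lambda$ in an open dense cone the set $f(S(\lambda))$ is finite and, on bounded sets,
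\[
\min\{1,\dist(f(x),f(S(\lambda)))\}\leqq C\Res(x;\lambda).
\]
The problem is not perturbed, and the multipliers in the residual may be arbitrarily large. For polynomial data and random weights, the best asymptotic constant has a tail bound that does not depend on the coefficients. If a generic linear function is added to the objectives, then $S(\lambda)$ itself is finite and $\dist(x,S(\lambda))$ obeys the same estimate. In particular, the CAKKT condition remains selective without constraint qualifications, whereas the AKKT condition can hold at every feasible point for every smooth objective.

\medskip
The proof compares areas. The pairs (weight, objective value) arising from approximate KKT points cover an area no larger than a fixed multiple of the areas covered by the pairs (multiplier, constraint value) and (stationarity error, variable). Complementarity confines the first of these to a thin hyperbolic region. This estimate is in the spirit of Yomdin's quantitative Sard theorem \cite{Yomdin}. Its qualitative background is the fact that limits of logarithmic differentials form Lagrangian sets; see \cite{KK} for the complex analytic case and \cite{SV} for one real function. We also show that CAKKT points are critical on the strata of a fixed partition of the feasible set. A result of this kind for limits of central paths appears in \cite{BM}.

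\medskip
Section \ref{prelim} collects the tools that we need from variational analysis and o-minimal geometry. Section \ref{results} contains the theorems, their consequences and examples showing their sharpness.

\section{Preliminaries}\label{prelim}

Norms of vectors are Euclidean, and norms of matrices are Frobenius norms. We write $\B^n$ for the closed unit ball of $\R^n$, $\cl A$ for the closure of a set $A$ and $|A|$ for its Lebesgue measure. We put $\dist(y,\emptyset)=+\infty$ and $\log^+t=\max(\log t,0)$.

For a locally Lipschitz function $\varphi\colon\R^n\to\R$, the Mordukhovich subdifferential is denoted by $\partial\varphi(x)$, and its convex hull, the Clarke subdifferential, by $\partial^\circ\varphi(x)$. The mapping $\partial\varphi$ has nonempty values, is locally bounded and has a closed graph. Moreover, $\partial^\circ(-\varphi)=-\partial^\circ\varphi$; see \cite{Mor}.

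\begin{definition}(See \cite{DM})
An \emph{o-minimal structure} assigns to each $n$ a Boolean algebra of subsets of $\R^n$, called \emph{definable}, such that semialgebraic sets are definable, products and coordinate projections of definable sets are definable, and every definable subset of $\R$ is a finite union of points and intervals. A mapping is definable if its graph is. A family of sets or mappings is definable if it is jointly definable in the variable and a finite-dimensional parameter. The structure is \emph{polynomially bounded} if for every definable $\varphi\colon(0,\infty)\to\R$ there is $M>0$ with $|\varphi(t)|\leqq t^M$ for all large $t$.
\end{definition}

The semialgebraic sets and the globally subanalytic sets form polynomially bounded structures. A set described by a first-order formula involving definable sets is definable. In particular, the subdifferentials of a definable family of functions form a definable family.

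\begin{proposition}\label{omin}{\rm (See \cite{DM})} In every o-minimal structure the following hold.
\begin{enumerate}
\item[{\rm(i)}] Given finitely many definable sets and mappings, the ambient space has a finite decomposition into $C^2$ cells, compatible with the sets, on which the mappings are $C^2$. A definable function of one variable is piecewise continuous and monotone.
\item[{\rm(ii)}] The members of a definable family of sets have a uniformly bounded number of connected components.
\item[{\rm(iii)}] A definable family of nonempty sets has a definable selection.
\end{enumerate}
\end{proposition}

Consequently, a countable definable set is finite. A definable subset of $\R^n$ is null if and only if it is nowhere dense, and if and only if its dimension is less than $n$. In a definable family of subsets of $\R$, the measure is a definable function of the parameter, being a sum of boundedly many differences of endpoints.

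\begin{proposition}\label{miller}{\rm (See \cite{Miller})}
If an o-minimal structure is not polynomially bounded, then the exponential function is definable in it.
\end{proposition}

\begin{proposition}\label{proj}{\rm (See \cite[Corollary 9]{BDLS})}
Let $\varphi\colon\R^n\to\R$ be locally Lipschitz and definable. There is a finite partition of $\R^n$ into definable $C^1$ manifolds $M$ such that $\varphi|_M$ is $C^1$ and $d(\varphi|_M)(x)w=\langle\xi,w\rangle$ for all $x\in M$, $w\in T_xM$ and $\xi\in\partial^\circ\varphi(x)$.
\end{proposition}

The last tool is a consequence of the area formula.

\begin{proposition}\label{areaformula}{\rm (See \cite[Section 3.2]{Federer})}
Let $W$ be a two-dimensional $C^1$ submanifold of a Euclidean space, and let $(\alpha,\beta)\colon W\to\R^2$ be $C^1$. Suppose that each point of $\R^2$ has at most $N$ preimages at which $d\alpha\wedge d\beta\neq0$. Then, for every relatively closed $E\subset W$,
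\[
|(\alpha,\beta)(E)|\leqq\int_E|d\alpha\wedge d\beta|\leqq N\,|(\alpha,\beta)(E)|.
\]
\end{proposition}

\section{Main results}\label{results}

Let $f\colon\R^n\to\R^p$, $g\colon\R^n\to\R^m$ and $h\colon\R^n\to\R^r$ be locally Lipschitz. We study the problem
\begin{equation}\label{MOP}
\min\nolimits_{\R^p_+}f(x)\quad\text{subject to}\quad x\in\F:=\{x\in\R^n: g(x)\leqq0,\ h(x)=0\}.\tag{MOP}
\end{equation}
A point $\bar x\in\F$ is a \emph{(local) weak efficient solution} if no $x\in\F$ (near $\bar x$) satisfies $f_l(x)<f_l(\bar x)$ for all $l$. Put $\Delta:=\{\lambda\in\R^p_+:\sum_l\lambda_l=1\}$. It is convenient to allow weights outside $\Delta$ as well.

\begin{definition}
The \emph{residual} of $x\in\R^n$ for the weight $\lambda\in\R^p$ is
\begin{align*}
\Res(x;\lambda):={}&\sum_{i=1}^m\max(g_i(x),0)+\sum_{j=1}^r|h_j(x)|\\
&+\inf\bigg\{\bigg\|\sum_{l=1}^p\lambda_l\xi_l+\sum_{i=1}^m\mu_i\eta_i+\sum_{j=1}^r\tau_j\gamma_j\bigg\|+\sum_{i=1}^m|\mu_ig_i(x)|+\sum_{j=1}^r|\tau_jh_j(x)|\bigg\},
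\end{align*}
where the infimum is over $\mu\in\R^m_+$, $\tau\in\R^r$, $\xi_l\in\partial f_l(x)$, $\eta_i\in\partial g_i(x)$ and $\gamma_j\in\partial h_j(x)\cup\partial(-h_j)(x)$. We call $\bar x$ a \emph{CAKKT point with weight $\lambda$}, and write $\bar x\in S(\lambda)$, if $\Res(x^k;\lambda)\to0$ for some sequence $x^k\to\bar x$.
\end{definition}

Any multipliers and subgradients supplied by an algorithm give an upper estimate of the residual, which may be used in all the bounds below.

\begin{remark}\label{link}
By \cite[Theorem 3.1 and Remark 3.2]{TYW}, a local weak efficient solution $\bar x$ has AKKT sequences, with weights $\lambda^k\in\Delta$, for which the products $\mu_i^kg_i(x^k)$ and $\tau_j^kh_j(x^k)$ are nonnegative (condition SGN) and their sum tends to zero (condition SCZ). Hence each product tends to zero. Since the subgradients of $f_l$ are locally bounded, $\bar x\in S(\lambda)$ for every cluster point $\lambda$ of $\{\lambda^k\}$. Conversely, if $f_l$ and $g_i$ are convex and $h_j$ are affine, then every point of $S(\lambda)$, $\lambda\in\Delta$, is weak efficient, by the argument of \cite[Theorem 3.2]{TYW}.
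\end{remark}

The first two theorems concern slightly larger sets than the sublevel sets of the residual. Put $c:=(g,h)$ and $q:=m+r$. For $R,\varepsilon>0$ and $\Lambda\in(0,\infty]$, let $Z(\lambda;R,\varepsilon,\Lambda)$ consist of the points $x\in R\B^n$ for which there are $\xi_l\in\partial^\circ f_l(x)$, $\eta_i\in\partial^\circ c_i(x)$ and $\nu\in\R^q$ such that
\begin{equation}\label{Z}
u:=\sum_{l=1}^p\lambda_l\xi_l+\sum_{i=1}^q\nu_i\eta_i\in\varepsilon\B^n,\qquad\sum_{i=1}^q|\nu_ic_i(x)|\leqq\varepsilon,\qquad\|\nu\|\leqq\Lambda.
\end{equation}
Clearly,
\begin{equation}\label{resZ}
x\in R\B^n\ \text{ and }\ \Res(x;\lambda)<\varepsilon\quad\Longrightarrow\quad x\in Z(\lambda;R,\varepsilon,\infty).
\end{equation}
For $e\in\R^p$, put
\[
A_e(\lambda;R,\varepsilon,\Lambda):=\{\langle e,f(x)\rangle: x\in Z(\lambda;R,\varepsilon,\Lambda)\}\subset\R.
\]
We begin by showing that this set is small on average as $\lambda$ moves in the direction $e$.

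\begin{theorem}\label{area}
Let $(f,c)$ range over a family of locally Lipschitz mappings that is definable in an o-minimal structure. There is a constant $N$, depending only on the family, such that
\begin{equation}\label{areaineq}
\int_{\R}|A_e(a+se;R,\varepsilon,\Lambda)|\,ds\leqq N\varepsilon\Big[nR+q\Big(1+\log^+\frac{\Lambda G}{\varepsilon}\Big)\Big]
\end{equation}
for all $a,e\in\R^p$ and all positive real numbers $R,\varepsilon,\Lambda,G$ with $|c_i|\leqq G$ on $3R\B^n$ for every $i$. For the family of all polynomial data of degree at most $d$, where $d\geqq1$, one can take $N=36\,d(2d+1)^{n+q}$.
\end{theorem}

\begin{proof}
The left-hand side of \eqref{areaineq} is the area of the definable set
\[
D:=\{(s,y)\in\R^2: y\in A_e(a+se;R,\varepsilon,\Lambda)\}.
\]
We shall compare it with the area of
\[
H(\varepsilon,\Lambda):=\{(\alpha,\beta)\in\R^2:|\alpha|\leqq\Lambda,\ |\beta|\leqq G,\ |\alpha\beta|\leqq\varepsilon\},
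\]
which is
\begin{equation}\label{hyp}
|H(\varepsilon,\Lambda)|=4\int_0^\Lambda\min\Big(G,\frac\varepsilon\alpha\Big)d\alpha\leqq4\varepsilon\Big(1+\log^+\frac{\Lambda G}{\varepsilon}\Big).
\end{equation}

By Proposition \ref{omin}(iii), we can assign to each $(s,y)\in D$ elements $x,\nu,\xi_l,\eta_i,u$ satisfying $\|x\|\leqq R$, $\langle e,f(x)\rangle=y$ and \eqref{Z} with $\lambda=a+se$. We make this choice jointly definable in $(s,y)$, in $a,e,R,\varepsilon,\Lambda$ and in the parameter of the family. Consider the mappings
\begin{equation}\label{maps}
(u_k,x_k)\colon D\to[-\varepsilon,\varepsilon]\times[-R,R],\qquad(\nu_i,c_i\circ x)\colon D\to H(\varepsilon,\Lambda),
\end{equation}
where $k\leqq n$ and $i\leqq q$. By Proposition \ref{omin}(ii), their fibers have at most $N_0$ isolated points, with $N_0$ depending only on the family.

Now fix all the parameters, and apply Proposition \ref{proj} to each $f_l$ and $c_i$. By Proposition \ref{omin}(i), up to a null set, $D$ is a finite union $D'$ of open cells with the following properties. On each cell the chosen mappings, $f\circ x$ and $c\circ x$ are $C^2$, and $x$ takes values in a single manifold of each of the partitions. Therefore, on $D'$,
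\[
d(f_l\circ x)=\langle\xi_l,dx\rangle,\qquad d(c_i\circ x)=\langle\eta_i,dx\rangle.
\]
The definition of $u$ then gives
\[
\langle u,dx\rangle=d\langle a,f\circ x\rangle+s\,dy+\sum_{i=1}^q\nu_i\,d(c_i\circ x).
\]
Taking exterior derivatives, we obtain
\begin{equation}\label{sympl}
ds\wedge dy=\sum_{k=1}^ndu_k\wedge dx_k-\sum_{i=1}^qd\nu_i\wedge d(c_i\circ x).
\end{equation}
A point of $D'$ at which a mapping in \eqref{maps} has nonzero Jacobian is isolated in its fiber. Hence \eqref{sympl} and Proposition \ref{areaformula} yield
\[
|D|=\int_{D'}|ds\wedge dy|\leqq N_0\big(4n\varepsilon R+q|H(\varepsilon,\Lambda)|\big).
\]
By \eqref{hyp}, this proves \eqref{areaineq} with $N=4N_0$.

For polynomial data we replace the selection by an algebraic surface. Put $\varphi:=\langle e,f\rangle$ and $z:=(x,\nu)$. Now $u$ is a polynomial mapping of degree at most $d$ in $(z,s)$, and \eqref{sympl} holds identically in these variables, with $y=\varphi(x)$. Define
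\[
Q(z,s):=\frac{\|u\|^2+\sum_i(\nu_ic_i(x))^2}{\varepsilon^2}+\frac{\|x\|^2}{R^2}+\frac{\|\nu\|^2}{\Lambda^2},\qquad\Psi(z,s,\zeta):=\nabla_zQ+\zeta\nabla_z\varphi.
\]
The mapping $\Psi\colon\R^{n+q+2}\to\R^{n+q}$ has degree at most $2d+1$. By Sard's theorem it has a regular value $b$ with $\|b\|\max(R,\Lambda)\leqq1$. Then $|\langle b,z\rangle|\leqq\sqrt Q$, and $W:=\Psi^{-1}(b)$ is a smooth surface or is empty. Put $E:=W\cap\{Q\leqq9\}$.

Let $(s,y)\in D$, where $y$ is a regular value of $\varphi$; this excludes only a null subset of $D$. The set $\{z:\varphi(x)=y\}$ contains a point with $Q(z,s)\leqq4$. The coercive function $Q(\cdot,s)-\langle b,\cdot\rangle$ attains its minimum over this set, and at a minimizer $Q-\sqrt Q\leqq4+2$, that is, $Q\leqq9$. By the Lagrange multiplier rule, the minimizer satisfies $(z,s,\zeta)\in E$ for some $\zeta$. Thus $|D|\leqq|(s,\varphi)(E)|$.

On $E$ we have $|u_k|\leqq3\varepsilon$, $\|x\|\leqq3R$ and $(\nu_i,c_i(x))\in H(3\varepsilon,3\Lambda)$. Fix a value of one of the mappings $(u_k,x_k)$ or $(\nu_i,c_i(x))$ on $W$. Each preimage with nonzero Jacobian is a nonsingular solution of a square polynomial system, consisting of $n+q$ equations of degree at most $2d+1$, one of degree at most $d$ and one linear equation. By B\'ezout's theorem there are at most $d(2d+1)^{n+q}$ such solutions. Hence \eqref{sympl} and Proposition \ref{areaformula} give
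\[
|D|\leqq\int_E|ds\wedge d\varphi|\leqq d(2d+1)^{n+q}\big(36n\varepsilon R+q|H(3\varepsilon,3\Lambda)|\big),
\]
and \eqref{hyp} finishes the proof.
\end{proof}

When exact multipliers do not exist, no bound $\Lambda$ is available. The next theorem removes both this bound and the logarithm.

\begin{theorem}\label{weak}
In the setting of Theorem \ref{area}, assume that the structure is polynomially bounded. There is a constant $K$, depending only on the family, such that
\begin{equation}\label{weakineq}
\big|\{s\in\R:|A_e(a+se;R,\varepsilon,\infty)|>t\}\big|\leqq\frac{K(R+1)\varepsilon}{t}
\end{equation}
for all $a,e\in\R^p$ and $R,\varepsilon,t>0$.
\end{theorem}

\begin{proof}
Suppose that, for every $\theta>0$, inequality \eqref{weakineq} fails with $K=\theta$ for some member of the family and some $a,e,R,\varepsilon,t$. The sets $A_e(\lambda;R,\varepsilon,\Lambda)$ increase to $A_e(\lambda;R,\varepsilon,\infty)$ as $\Lambda\to\infty$. Using the continuity of measure from below twice, we find a finite $\Lambda$ such that
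\begin{equation}\label{viol}
t\,\big|\{s:|A_e(a+se;R,\varepsilon,\Lambda)|>t\}\big|>\theta(R+1)\varepsilon.
\end{equation}
There is also $G>0$ with $|c_i|\leqq G$ on $3R\B^n$ for all $i$.

Only measures of subsets of $\R$ occur in \eqref{viol}, so these conditions are definable. By Proposition \ref{omin}(iii), the member of the family and $a,e,R,\varepsilon,t,\Lambda,G$ can be chosen as definable functions of $\theta$. Polynomial boundedness gives $M>0$ with $\Lambda G/\varepsilon\leqq\theta^M$ for large $\theta$. The left-hand side of \eqref{viol} does not exceed the integral in \eqref{areaineq}. Therefore
\[
\theta<N\big[n+q(1+M\log\theta)\big]
\]
for all large $\theta$, which is impossible.
\end{proof}

We can now prove the error bound. In part (iii), $K$ is the constant of Theorem \ref{weak} for any definable family containing the data. For polynomials of degree at most $d$, it depends only on $n,p,q$ and $d$.

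\begin{theorem}\label{main}
Let $f,g,h$ be locally Lipschitz and definable in a polynomially bounded o-minimal structure.
\begin{enumerate}
\item[{\rm(i)}] For every $\lambda\in\R^p$, the set $\mathcal V(\lambda):=\{\langle\lambda,f(\bar x)\rangle:\bar x\in S(\lambda)\}$ is finite. For every $R>0$ there is $C$ such that
\[
\min\{1,\dist(\langle\lambda,f(x)\rangle,\mathcal V(\lambda))\}\leqq C\Res(x;\lambda)\qquad\forall x\in R\B^n.
\]
\item[{\rm(ii)}] There is an open dense definable cone $\Omega\subset\R^p$ such that $f(S(\lambda))$ is finite for all $\lambda\in\Omega$. For every $R>0$ and every compact $P\subset\Omega$ there is $C$ such that
\begin{equation}\label{EB}
\min\{1,\dist(f(x),f(S(\lambda)))\}\leqq C\Res(x;\lambda)
\end{equation}
for all $x\in R\B^n$ and $\lambda\in P$.
\item[{\rm(iii)}] Let $\kappa(\lambda,R)\in[0,\infty]$ be the infimum of the constants $C\geqq0$ for which \eqref{EB} holds at all $x\in R\B^n$ with sufficiently small residual. If $\lambda$ is uniformly distributed in a translate of $[0,\sigma]^p$, then
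\[
\operatorname{Prob}\{\kappa(\lambda,R)>t\}\leqq\frac{p^{3/2}K(R+1)}{\sigma t}\qquad\forall t>0.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition \ref{omin}(i), the limit
\[
\omega_e(\lambda,R):=\lim_{\varepsilon\downarrow0}\frac{|A_e(\lambda;R,\varepsilon,\infty)|}{\varepsilon}\in[0,\infty]
\]
exists, and it is a definable function. Applying \eqref{weakineq} with $t\varepsilon$ in place of $t$ and using Fatou's lemma, we get
\begin{equation}\label{omega}
|\{s\in\R:\omega_e(a+se,R)>t\}|\leqq\frac{K(R+1)}{t}.
\end{equation}
In particular, $\omega_e(a+se,R)$ is finite for almost every $s$.

\smallskip
\emph{Step 1.} Fix $\lambda,e,R$ and a real number $C>\omega_e(\lambda,R)$. We claim that there are a finite set $Y\subset\R$ and $\varepsilon_0>0$ such that
\begin{equation}\label{step1}
\dist(\langle e,f(x)\rangle,Y)\leqq C\Res(x;\lambda)\quad\text{if }x\in R\B^n\text{ and }\Res(x;\lambda)<\varepsilon_0.
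\end{equation}

Write $A_\varepsilon:=A_e(\lambda;R,\varepsilon,\infty)$. As $\varepsilon\downarrow0$, the compact sets $\cl A_\varepsilon$ decrease to a definable set $Y$. Since $|\cl A_\varepsilon|=|A_\varepsilon|\leqq C\varepsilon$ for small $\varepsilon$, the set $Y$ is finite. Put
\[
\rho(y):=\min\big\{1,\inf\{\varepsilon>0:y\in A_\varepsilon\}\big\}.
\]
This function is definable and nonnegative. By piecewise monotonicity there is $\delta>0$ such that each of the intervals $(y_0-\delta,y_0)$ and $(y_0,y_0+\delta)$, $y_0\in Y$, is of one of two kinds: either $\rho$ has a positive lower bound on it, or $\rho$ is a nondecreasing function of $|y-y_0|$ on it.

For small $\varepsilon$, the set $A_\varepsilon$ lies in the open $\delta$-neighborhood of $Y$ and misses the intervals of the first kind. (If $Y$ is empty, then so is $A_\varepsilon$.) Thus a point $y\in A_\varepsilon\setminus Y$ lies in an interval of the second kind, adjacent to some $y_0\in Y$. Every $y'$ strictly between $y_0$ and $y$ satisfies $\rho(y')\leqq\rho(y)\leqq\varepsilon$, and so belongs to $A_{\varepsilon'}$ for all $\varepsilon'>\varepsilon$. Hence $|y-y_0|\leqq|A_{\varepsilon'}|\leqq C\varepsilon'$ for $\varepsilon'$ slightly larger than $\varepsilon$. It follows that $\dist(y,Y)\leqq C\varepsilon$ for all $y\in A_\varepsilon$. In view of \eqref{resZ}, letting $\varepsilon\downarrow\Res(x;\lambda)$ gives \eqref{step1}.

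\smallskip
\emph{Step 2.} Fix $\lambda$, and let $\Phi$ be either $f$ or $\langle\lambda,f\rangle$. Suppose that, for some $R$, some $C$ and some finite set $Y_R$,
\begin{equation}\label{step2}
\dist(\Phi(x),Y_R)\leqq C\Res(x;\lambda)
\end{equation}
for all $x\in R\B^n$ with sufficiently small residual. Then the same is true with $\Phi(S(\lambda))$ in place of $Y_R$. Otherwise there would be points $x^k\in R\B^n$ with $\Res(x^k;\lambda)\to0$ and a fixed $y\in Y_R\setminus\Phi(S(\lambda))$ that is nearest to every $\Phi(x^k)$. A cluster point $\bar x$ of $\{x^k\}$ would then satisfy $\bar x\in S(\lambda)$ and $\Phi(\bar x)=y$, a contradiction.

After truncating the distance at $1$ and enlarging $C$, we may drop the requirement that the residual be small. Moreover, if \eqref{step2} is available for every $R\in\mathbb N$, then $\Phi(S(\lambda))\subset\bigcup_{R\in\mathbb N}Y_R$. In that case $\Phi(S(\lambda))$ is countable and definable, hence finite.

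\smallskip
\emph{Step 3: proof of (i).} Fix $R$. By \eqref{omega} with $a=0$ and $e=\lambda$, there is $s>0$ with $\omega_\lambda(s\lambda,R)<\infty$. Scaling the multipliers shows that $Z(s\lambda;R,s\varepsilon,\infty)=Z(\lambda;R,\varepsilon,\infty)$. Therefore $\omega_\lambda(\lambda,R)=s\,\omega_\lambda(s\lambda,R)<\infty$, and Steps 1 and 2 give (i).

\smallskip
\emph{Step 4: proof of (iii).} Let $e^1,\ldots,e^p$ be the standard basis of $\R^p$. If all the numbers $\omega_{e^l}(\lambda,R)$ are finite, apply Step 1 to each $e^l$, and let $Y_R$ be the product of the resulting finite sets. Step 2 with $\Phi=f$ gives
\[
\kappa(\lambda,R)\leqq\sqrt p\,\max_l\omega_{e^l}(\lambda,R).
\]
By \eqref{omega} and Fubini's theorem, each event $\{\omega_{e^l}(\lambda,R)>t/\sqrt p\}$ has probability at most $\sqrt pK(R+1)/(\sigma t)$. Summing over $l$ proves (iii).

\smallskip
\emph{Step 5: proof of (ii).} Let $\Omega_0$ be the set of those $\lambda$ for which $f(S(\lambda))$ is finite and, for every $R>0$, inequality \eqref{EB} holds on $R\B^n$ with some constant. Let $C(\lambda,R)\geqq0$ be the least such constant. Both $\Omega_0$ and this function are definable. For almost every $\lambda$, all the numbers $\omega_{e^l}(\lambda,R)$ with $R\in\mathbb N$ are finite. By Steps 2 and 4, $\Omega_0$ has full measure.

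Take a cell decomposition of $\R^p\times\R$, compatible with $\Omega_0\times(0,\infty)$, on whose cells $C(\cdot,\cdot)$ is continuous. Let $U\subset\Omega_0$ be an open cell of the induced decomposition of $\R^p$. The top cell over $U$ has the form $\{(\lambda,R):\lambda\in U,\ R>\psi(\lambda)\}$ with $\psi$ continuous. Since $C(\lambda,\cdot)$ is nondecreasing, $C(\cdot,R)$ is locally bounded on $U$ for every $R>0$.

Let $\Omega$ be the union of all open balls in $\Omega_0$ on which $C(\cdot,R)$ is locally bounded for every $R$. It is open and definable. It is dense because it contains the cells $U$. Finally, for $s>0$,
\[
\min(1,s)\Res(x;\lambda)\leqq\Res(x;s\lambda)\leqq\max(1,s)\Res(x;\lambda).
\]
Thus $S(s\lambda)=S(\lambda)$ and $s\Omega=\Omega$. A locally bounded function is bounded on compact sets, so (ii) follows.
\end{proof}

Since $\Omega$ is a cone, $\Omega\cap\Delta$ is open and dense in $\Delta$. To pass to the decision space, replace each $f_l$ by $f_l+\langle v,\cdot\rangle$, where $v\in\R^n$, and leave the constraints unchanged. Denote the resulting residual and CAKKT sets by $\Res^v$ and $S^v$.

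\begin{corollary}\label{tilt}
Under the assumptions of Theorem \ref{main}, there is a definable set $\Omega'$, open and dense in $\Delta\times\R^n$, such that $S^v(\lambda)$ is finite for all $(\lambda,v)\in\Omega'$. For every $R>0$ and every compact $P\subset\Omega'$ there is $C$ such that
\[
\min\{1,\dist(x,S^v(\lambda))\}\leqq C\Res^v(x;\lambda)\qquad\forall x\in R\B^n,\ (\lambda,v)\in P.
\]
In particular, if $p=1$, then for all $v$ outside a definable set of dimension less than $n$, every local minimizer $\bar x$ of $f+\langle v,\cdot\rangle$ on $\F$ has a neighborhood on which $\|x-\bar x\|\leqq C\Res^v(x;1)$.
\end{corollary}

\begin{proof}
For $\lambda\in\Delta$, the number $\Res^v(x;\lambda)$ is the residual for the objective $x\mapsto(f(x),x)\in\R^{p+n}$ and the weight $(\lambda,v)$. Apply Theorem \ref{main}(ii) to this objective, and intersect the resulting cone with $\Delta\times\R^n$. For the last assertion, note that $\bar x$ belongs to the finite set $S^v(1)$ by Remark \ref{link}.
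\end{proof}

\begin{corollary}\label{barrier}
Assume in addition that $p=1$, that the data are $C^1$ and that $(1,v)\in\Omega'$. Let $x(t)$, $0<t<t_0$, be a bounded continuous path with $g(x(t))<0$ and $h(x(t))=0$, such that for some $\tau(t)\in\R^r$
\[
\nabla f(x(t))+v-t\sum_{i=1}^m\frac{\nabla g_i(x(t))}{g_i(x(t))}+\sum_{j=1}^r\tau_j(t)\nabla h_j(x(t))=0.
\]
Then $x(t)$ has a limit $\bar x$ as $t\downarrow0$, and $\|x(t)-\bar x\|=O(t)$.
\end{corollary}

\begin{proof}
The multipliers $\mu_i=-t/g_i(x(t))$ show that $\Res^v(x(t);1)\leqq mt$. Hence $x(t)$ is within $O(t)$ of the finite set $S^v(1)$. By continuity, the nearest point of this set is the same for all small $t$.
\end{proof}

Matrix constraints are covered as well. Let $X(x)=X_0+\sum_{k=1}^nx_kX_k$, where the $X_k$ are arbitrary symmetric $m\times m$ matrices, and put $X^*V:=(\tr(X_kV))_{k=1}^n$. Let $\mathbb S^m_+$ be the cone of positive semidefinite matrices, and let $\operatorname{Sol}(v)$ be the solution set of $\min\{\langle v,x\rangle:X(x)\in\mathbb S^m_+\}$. Put
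\[
\mathcal E(x,V):=\|v-X^*V\|+\|X(x)V\|+\dist(X(x),\mathbb S^m_+).
\]
Neither the Slater condition nor attainment in the dual problem is assumed below.

\begin{corollary}\label{sdp}
For every $v$ outside a semialgebraic set of dimension less than $n$ and every $R>0$, there is $C$ such that
\[
\min\{1,\dist(x,\operatorname{Sol}(v))\}\leqq C\,\mathcal E(x,V)\qquad\forall x\in R\B^n,\ V\in\mathbb S^m_+.
\]
\end{corollary}

\begin{proof}
Consider \eqref{MOP} in the variables $(x,U)\in\R^n\times\R^{m\times m}$, with objective $f(x,U)=x$ and constraints
\[
g_i:=-(U^TX(x)U)_{ii}\leqq0,\qquad h_{ij}:=(U^TX(x)U)_{ij}=0\quad(i\neq j).
\]
Given $x$ and $V$, choose an orthogonal $U$ that diagonalizes $X(x)$. Put $V':=U^TVU$, $\mu_i:=V'_{ii}\geqq0$ and $\tau_{ij}:=-V'_{ij}$. For the weight $v$ and these fixed multipliers, the Lagrangian is $\langle v,x\rangle-\tr(V'U^TX(x)U)$. Its gradient at the chosen point is $(v-X^*V,\,-2X(x)VU)$. At this point all $h_{ij}$ vanish, and $\mu_ig_i=-(U^TX(x)VU)_{ii}$. Hence
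\[
\Res((x,U);v)\leqq(2+\sqrt m)\,\mathcal E(x,V).
\]

Let $v\in\Omega$. Since $\|U\|=\sqrt m$, Theorem \ref{main}(ii) gives a finite set $Y$ with $\dist(x,Y)\leqq C\mathcal E(x,V)$ whenever $x\in R\B^n$ and $\mathcal E(x,V)$ is small. As in Step 2 of its proof, we may keep only those $\bar x\in Y$ that are limits of points $x^k$ with $\mathcal E(x^k,V^k)\to0$ for some $V^k\in\mathbb S^m_+$. Such a point $\bar x$ is feasible. For every feasible $z$,
\[
\langle v,z-x^k\rangle=\langle v-X^*V^k,z-x^k\rangle+\tr(X(z)V^k)-\tr(X(x^k)V^k).
\]
The middle term is nonnegative and the other two tend to zero, so $\bar x\in\operatorname{Sol}(v)$. Enlarging $C$ covers the pairs for which $\mathcal E(x,V)$ is not small.
\end{proof}

The next theorem describes the CAKKT points for all weights, including the exceptional ones.

\begin{theorem}\label{structure}
Under the assumptions of Theorem \ref{main}, the following hold.
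\begin{enumerate}
\item[{\rm(i)}] The set $\bigcup_{\lambda\in\Delta}f(S(\lambda))$ has dimension at most $p-1$.
\item[{\rm(ii)}] There is a finite partition of $\F$ into definable $C^2$ manifolds $M$, depending only on $g$ and $h$, such that
\[
0\in\sum_{l=1}^p\lambda_l\partial f_l(\bar x)+(T_{\bar x}M)^\perp\qquad\text{whenever }\bar x\in S(\lambda)\cap M.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\Gamma_l$ be the union of the sets $f(S(\lambda))$ with $\lambda\in\Delta$ and $\lambda_l>0$. By symmetry it suffices to show that the definable set $\Gamma_p$ is null. Fix $y_1,\ldots,y_{p-1}$, and consider the scalar problem of minimizing $f_p$ subject to $g\leqq0$, $h=0$ and $f_l-y_l\leqq0$ for $l<p$.

Let $\bar x\in S(\lambda)$, where $\lambda\in\Delta$, $\lambda_p>0$ and $f_l(\bar x)=y_l$ for $l<p$. Divide the multipliers by $\lambda_p$, and use $\lambda_l/\lambda_p$ as the multiplier of $f_l-y_l$. Since $f_l(x^k)\to y_l$ whenever $x^k\to\bar x$, the point $\bar x$ is a CAKKT point of the scalar problem with weight $1$. By Theorem \ref{main}(i), there are only finitely many possible values of $f_p(\bar x)$. Thus every line parallel to the last axis meets $\Gamma_p$ in a finite set, and $\Gamma_p$ is null.

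(ii) For $\bar x\in\F$, let $\mathcal N(\bar x)$ be the set of all limits of $\sum_i\mu_i^k\eta_i^k+\sum_j\tau_j^k\gamma_j^k$, where $x^k\to\bar x$, the multipliers and subgradients are as in the definition of $\Res(x^k;\lambda)$, and all the products $\mu_i^kg_i(x^k)$ and $\tau_j^kh_j(x^k)$ tend to zero. The mapping $\mathcal N$ is definable, its values are cones, and it depends only on $g$ and $h$. If $\bar x\in S(\lambda)$, then local boundedness and closedness of $\partial f_l$ give $0\in\sum_l\lambda_l\partial f_l(\bar x)+\mathcal N(\bar x)$.

Let $M\subset\F$ be a $C^2$ cell, and put $M_0:=\{x\in M:\mathcal N(x)\not\subset(T_xM)^\perp\}$. We claim that $M_0$ has empty interior in $M$. Otherwise, by Proposition \ref{omin}, $\mathcal N$ has a definable $C^2$ selection on a nonempty open subset of $M$ that is nowhere normal to $M$. We then find a definable $C^2$ arc $\chi$ in $M$ and a definable $C^1$ field $w(t)\in\mathcal N(\chi(t))$ with $\langle w(t),\chi'(t)\rangle\neq0$. After shortening and reparametrizing the arc, we have $\chi_k(t)=t$ on an interval $[t_1,t_2]$ for some coordinate $k$. After multiplying $w$ by a positive function, $\langle w,\chi'\rangle$ is a constant $\theta\in\{-1,1\}$.

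Let $\pi(x)$ be the point of $[t_1,t_2]$ nearest to $x_k$, and define
\[
\varphi(x):=-\theta\pi(x)-\langle w(\pi(x)),x-\chi(\pi(x))\rangle.
\]
This function is definable and locally Lipschitz. For $t_1<t<t_2$ it is $C^1$ near $\chi(t)$, with $\nabla\varphi(\chi(t))=-w(t)$ and $\varphi(\chi(t))=-\theta t$. Hence every such $\chi(t)$ is a CAKKT point for the scalar objective $\varphi$, and these points have infinitely many values. This contradicts Theorem \ref{main}(i) and proves the claim.

Now decompose $\F$ into $C^2$ cells. From each cell $M$ keep the manifold $M\setminus\cl M_0$. The remaining set has smaller dimension than $\F$, and we repeat the construction on it. The process ends after finitely many steps and gives the required partition.
\end{proof}

The first example below shows what happens to degeneracy in Theorem \ref{main}. The others show that its hypotheses are needed.

\begin{example}
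Let $d\geqq2$, $f(x)=x_1$, $h_j(x)=x_j^d-x_{j+1}$ for $j<n$, and $h_n(x)=x_n^d$. Then $\F=\{0\}$, and there is no Lagrange multiplier at $0$. At $x=(t,t^d,\ldots,t^{d^{n-1}})$, $t>0$, the constraint violation is only $t^{d^n}$. Nevertheless, Theorem \ref{main}(i) gives $|x_1|\leqq C\Res(x;1)$ near $0$.

At the same points the gradients $\nabla h_j$ are independent, so some $\tau$ makes the gradient of the Lagrangian vanish. Differentiating along the curve gives $\tau_nh_n(x)=-t/d^n$. Hence $\Res(x;1)\leqq t/d^n+t^{d^n}$ and $C\geqq d^n$. The degeneracy thus enters the constant, while the exponent remains equal to one.
\end{example}

\begin{example}
Let $n=2$, $p=1$, $h_1(x)=x_2$ and $h_2(x)=x_1x_2$, and let $f$ be any $C^1$ function. The feasible set is the first axis. At $x=(\bar x_1,t)$, $t\neq0$, the gradient of the Lagrangian vanishes if
\[
\tau_2t=-\partial_1f(x),\qquad\tau_1+\tau_2\bar x_1=-\partial_2f(x).
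\]
Then $\tau_1h_1(x)+\tau_2h_2(x)=-t\,\partial_2f(x)\to0$ as $t\to0$. So every feasible point satisfies conditions AKKT and SCZ of \cite{GJN,TYW}, whatever $f$ is. In the residual, the products can therefore neither be omitted nor be added before taking absolute values.
\end{example}

\begin{example}
Let $n=1$, $f(x)=(x,-x)$ and $h(x)=x^d$ with $d\geqq2$. For each $v\in(-1,1)$ there is $\lambda\in\Delta$ with $\lambda_1-\lambda_2+v=0$. For this weight, $S^v(\lambda)=\{0\}$ and $\Res^v(x;\lambda)=|x|^d$. Exceptional weights thus occur in Theorem \ref{main}(ii), and a small linear perturbation does not remove them.
\end{example}

\begin{example}
Take any o-minimal structure that is not polynomially bounded, and let $\pi(x_1)$ be the point of $[2,3]$ nearest to $x_1$. By Proposition \ref{miller}, the locally Lipschitz functions $h_1(x)=x_2$ and $h_2(x)=|x_2|^{\pi(x_1)}$ are definable. Let $f\colon\R^2\to\R$ be $C^1$, let $2<\bar x_1<3$, and let $x=(\bar x_1,t)$ with $t\downarrow0$. The multipliers for which the gradient of the Lagrangian vanishes satisfy
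\[
\tau_2h_2(x)=-\frac{\partial_1f(x)}{\log t}\to0,\qquad\tau_1h_1(x)=-t\,\partial_2f(x)-\bar x_1\tau_2h_2(x)\to0.
\]
Hence the whole segment $(2,3)\times\{0\}$ consists of CAKKT points, for every smooth objective and every weight. Taking $f(x)=x_1$, we see that Theorem \ref{main} holds in an o-minimal structure \emph{if and only if} the structure is polynomially bounded.
\end{example}

\begin{remark}
\begin{enumerate}
\item[(i)] The logarithm in \eqref{areaineq} is necessary. For $f(x)=x$, $c(x)=x^2$, $a=0$, $e=1$, $R=1$ and $\Lambda\geqq\varepsilon$, the set $D$ contains all $(s,y)$ with $\sqrt{\varepsilon/\Lambda}\leqq|y|\leqq1$ and $|sy|\leqq2\varepsilon$. These points cover an area of $4\varepsilon\log(\Lambda/\varepsilon)$.
\item[(ii)] For nonconvex problems, the error bounds measure the distance to CAKKT points, which need not be stationary with respect to the normal cone of $\F$. For instance, the redundant constraint $-\|x\|^2\leqq0$ makes the origin a CAKKT point for every smooth objective. So the normal spaces in Theorem \ref{structure}(ii) cannot be replaced by that cone.
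\item[(iii)] For polynomial data, the constant $N$ in Theorem \ref{area} is explicit. The proof of Theorem \ref{weak} shows that $K$ is independent of the coefficients, but does not give its value.
\end{enumerate}
\end{remark}

\end{document}
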